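\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry}
\usepackage[title]{appendix}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\comp}{\mathcal{K}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A short proof of ergodicity for\\ Adaptive Incremental Mixture MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Incremental Mixture MCMC (AIMM) is an independence sampler whose proposal acquires Gaussian components as it runs. The main theorem of Maire, Friel, Mira and Raftery states that it converges in total variation if its jumps are bounded, it adapts only on a compact set, and its components are limited in number and have parameters in a compact set. Their proof passes through the containment condition and the stability theory of adversarial Markov chains. We give a short proof that uses only elementary measure theory. We compare the sampler with a copy whose components are frozen at a deterministic time, and show by a variance identity that the copy converges. Apart from the irreducibility that the original proof also requires, the only hypothesis used is that finitely many components are added.\\
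\textbf{keywords}: Adaptive MCMC, Ergodicity, Finite adaptation, Independence sampler.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We are concerned with the convergence of a sampler that learns its proposal from its own output. Such adaptive Markov chain Monte Carlo (MCMC) methods \citep{haario} spare the user much tuning, but they can fail to converge even when every kernel they use is ergodic \citep{rr}. In the AIMM algorithm of \citet{maire}, the proposal of an independence Metropolis--Hastings (M--H) sampler receives a new Gaussian component wherever it is found to be too small relative to the target. The main theorem of that paper, its Proposition~2, establishes ergodicity for a version of AIMM with bounded jumps, a compact adaptation region and a capped number of components.

The proof in \citet{maire}, the only one we know of, uses the criterion of \citet{rr}: diminishing adaptation and containment together imply ergodicity. Containment is obtained by checking the six hypotheses of a theorem of \citet{ry}, which in turn rests on the theory of adversarial Markov chains of \citet{craiu}. One of the six hypotheses is Harris ergodicity of every kernel. Other approaches ask for properties that are not available at the outset. \citet{holden} and \citet{lv} work with uniformly ergodic kernels, while \citet{chotard} assumes continuity and that the process is already known to be bounded in probability.

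In this paper we prove the theorem without any of these tools. If only finitely many components are added, then with high probability none is added after a large deterministic time $m$. On that event the sampler coincides with a copy whose components are frozen at time $m$. Given the past, the copy is a Markov chain, and we prove its convergence directly. Because $m$ stays fixed while the run length grows, no estimate has to be uniform over states or over mixtures. This is why containment, compactness and continuity play no role.

Both steps have precedents. \citet{rr} observe that a sampler which stops adapting after a finite time inherits ergodicity from its kernels, and comparison with a frozen chain is the device behind their main theorems; see also the summable adaptation condition of \citet{bai}. The variance identity is that of \citet{mihail} and \citet{fill}, and \citet{sz} use such estimates for time inhomogeneous finite chains. For a single M--H kernel, convergence is classical \citep{tierney}, and proofs avoiding Harris theory are given by \citet{tsvetkov} and \citet{forre}. Our reduction to bounded densities is the standard one, found in both of those papers. What we add is the observation that the AIMM theorem is a statement about finite adaptation, together with a brief argument for the frozen chain that allows its mixture weight to keep changing.

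Section~\ref{sec:ex} shows by an example that an irreducibility assumption, used but not stated in \citet{maire}, cannot be omitted. Section~\ref{sec:aimm} defines the sampler, Section~\ref{sec:conv} states the results and Section~\ref{sec:disc} discusses their scope. The complete proof occupies Appendix~\ref{app}.

\section{Introductory example}
\label{sec:ex}

\begin{example}
\label{ex1}
Let $\Xset=\bigcup_{k\geq1}(k^2,k^2+1)$, let the target density $\pi$ equal $2^{-k}$ on the $k$th interval, and let the initial proposal be Gaussian.
\end{example}

The gap after the $k$th interval has length $2k$. If jumps are bounded by $D$ and $2k\geq D$, a sampler started in $(1,2)$ never crosses this gap, however it adapts. Its law therefore stays at total variation distance at least $2^{-k}$ from $\pi$. Thus any theorem that allows a bound on the jumps must assume that the bound does not disconnect the target. If we drop the bound and merely cap the number of components, Proposition~\ref{prop} shows that AIMM does converge for this target.

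\section{Adaptive Incremental Mixture MCMC}
\label{sec:aimm}

Let $\pi$ be a probability density on a Borel set $\Xset\subset\mathbb{R}^d$, and let the initial proposal $Q_0$ be a probability density on $\mathbb{R}^d$. A distribution and its density share the same symbol. Fix a jump bound $D\in(0,\infty]$ and a Borel adaptation region $\comp\subset\Xset$, and put
\[
B_x:=\{y\in\Xset:\ |x-y|\leq D\}.
\]
The unrestricted algorithm corresponds to $D=\infty$ and $\comp=\Xset$.

\subsection{Incremental process}

At time $n$ the sampler holds a state $X_n\in\Xset$ and a list $\theta_n=(\beta_\ell,\phi_\ell)_{\ell\leq M_n}$ of positive weights and Gaussian densities. The list is initially empty. After each transition it is either left unchanged or extended by one pair, so $M_n$ increases to a limit $M_\infty\in\mathbb{N}\cup\{\infty\}$.

\citet{maire} add a component when the importance weight of the proposed point exceeds a threshold, and estimate its covariance from nearby past states. These details are irrelevant here. The decision to increment and the new pair may be any measurable functions of the history, rejected proposals included.

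\subsection{Proposal kernel}

Set $Q_n=Q_0$ if $M_n=0$, and otherwise
\[
Q_n=\omega_nQ_0+(1-\omega_n)\frac{\sum_{\ell\leq M_n}\beta_\ell\phi_\ell}{\sum_{\ell\leq M_n}\beta_\ell}\,,
\]
where $\omega_n\in[0,1]$ is a given measurable function of $(n,\theta_n)$. This covers both a prescribed sequence of weights and weights depending on $M_n$, the case treated in the original proof. From the state $x$, a point $y$ is proposed with density
\[
q_n(x,y):=\begin{cases}Q_n(y)&\text{if }x\in\comp,\\ Q_0(y)&\text{if }x\notin\comp.\end{cases}
\]

\subsection{Transition kernel}

A proposal outside $B_x$ is rejected. A proposal $y\in B_x$ is accepted with the M--H probability
\[
1\wedge\frac{\pi(y)\,q_n(y,x)}{\pi(x)\,q_n(x,y)}\,,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. The reverse move is evaluated with the proposal in force at $y$, as is needed for the reversibility invoked in \citet[Appendix~B]{maire}. Writing $r_n(x)$ for the rejection probability, the transition kernel is
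\begin{equation}
\label{eq:kernel}
K_n(x,\rmd y)=\ind_{B_x}(y)\left\{\frac{q_n(x,y)}{\pi(y)}\wedge\frac{q_n(y,x)}{\pi(x)}\right\}\pi(\rmd y)+r_n(x)\,\delta_x(\rmd y).
\end{equation}
The coefficient of $\pi(\rmd y)$ is symmetric in $x$ and $y$, so $K_n$ is $\pi$-reversible.

\section{Ergodicity of AIMM}
\label{sec:conv}

\subsection{Notation}

We write $\proba_x$ and $\mathbb{E}_x$ for probability and expectation when $X_0=x$. We put $\pi(f)=\int f\,\rmd\pi$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and ``almost every'' (a.e.) refers to $\pi$. The sampler is \emph{ergodic} if $\|\proba_x(X_n\in\cdot\,)-\pi\|\to0$ for every $x\in\Xset$.

\subsection{Irreducibility}

\begin{condition}\textbf{Irreducibility.}
\label{cond}
\begin{enumerate}[(i)]
\item $Q_0(x)>0$ and $\pi(B_x)>0$ for every $x\in\Xset$.
\item If $\pi(A)>0$ and $\pi(B_x\setminus A)=0$ for a.e.\ $x\in A$, then $\pi(A)=1$.
\end{enumerate}
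\end{condition}

This condition is necessary for the non-adaptive kernel $K_0$ to be ergodic. If (i) fails at $x$, then $K_0$ never leaves $x$. If (ii) fails for $A$, then $\pi(\,\cdot\mid A)$ is a second invariant law. The proof in \citet[Appendix~B, RY-2]{maire} asserts and uses the ergodicity of all the kernels, $K_0$ among them, so Condition~\ref{cond} asks for nothing beyond what is used there.

Suppose that $Q_0>0$ on $\Xset$. When $D=\infty$, the condition holds for every target. When $\pi$ is positive on a connected open set $\Xset$, it holds for every $D$: for a set $A$ as in (ii), $\ind_A$ is a.e.\ constant on each ball in $\Xset$ of diameter at most $D$, and hence on $\Xset$.

\subsection{Main ergodicity results}

\begin{proposition}
\label{prop}
Under Condition~\ref{cond}, for every $x\in\Xset$,
\[
\limsup_{n\to\infty}\|\proba_x(X_n\in\cdot\,)-\pi\|\leq\proba_x(M_\infty=\infty).
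\]
\end{proposition}

Appendix~\ref{app} contains the proof. The theorem of Maire et al.\ is a special case.

\begin{corollary}[{\citealp[Proposition~2]{maire}}]
\label{cor}
Under Condition~\ref{cond}, AIMM is ergodic whenever:
\begin{enumerate}[\textbf{B}1.]
\item the jump bound $D$ is finite;
\item the adaptation region $\comp$ is compact;
\item there is a constant $M$ such that $M_n\leq M$ almost surely for all $n$, and the means and covariances of the components lie in a compact set.
\end{enumerate}
\end{corollary}

Indeed, the first half of \textbf{B}3 gives $\proba_x(M_\infty=\infty)=0$. Neither \textbf{B}1, nor \textbf{B}2, nor the second half of \textbf{B}3 is needed.

\begin{remark}
The purpose of Corollary~\ref{cor} is to provide an ergodic process arbitrarily close to unrestricted AIMM. For this it now suffices to take $Q_0>0$, run the unrestricted algorithm and ignore all increments after the $M$th. The resulting process is ergodic for every target density, and its first $M$ transitions are exactly those of unrestricted AIMM.
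\end{remark}

\section{Discussion}
\label{sec:disc}

The proof consists of one lemma and one coupling. When $\omega_n$ depends only on $M_n$, the lemma says only that each fixed kernel is ergodic, a fact that the original proof takes from Harris theory. From that same fact, the coupling in Appendix~\ref{app:freeze} replaces diminishing adaptation, containment and the theorems of \citet{rr}, \citet{craiu} and \citet{ry}. Proving the lemma directly removes Harris theory as well. The target need not be bounded or continuous, and no tail condition is imposed.

Like the original proof, ours gives no rate. It does not establish convergence when components are added forever, as may happen in uncapped AIMM or in its moving window variant. Proposition~1 of \citet{maire} concerns an uncapped variant and asserts diminishing adaptation only. It is separate from the ergodicity theorem, and we neither use nor reprove it.

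\begin{appendices}

\section{Proof of Proposition \ref{prop}}
\label{app}

\subsection{Convergence with fixed components}

\begin{lemma}
\label{lem}
Assume Condition~\ref{cond}. Let $P_0,P_1,\ldots$ be kernels of the form \eqref{eq:kernel}, built from one fixed list $\theta$ and any deterministic weights $\omega_n\in[0,1]$. Then $\|\delta_xP_0\cdots P_{n-1}-\pi\|\to0$ for every $x\in\Xset$.
\end{lemma}

\begin{proof}
Each proposal density is a convex combination of $Q_0$ and the finitely many Gaussians in $\theta$. It is therefore at least their pointwise minimum $g$, which is positive on $\Xset$. Put $h:=1\wedge(g/\pi)>0$. Since $a\wedge b\geq ab$ for $a,b\in[0,1]$, Eq.~\eqref{eq:kernel} gives, for all $n$ and $x$,
\begin{equation}
\label{eq:minor}
P_n(x,\rmd y)\geq h(x)h(y)\ind_{B_x}(y)\,\pi(\rmd y).
\end{equation}

\emph{Starting from a bounded density.} Suppose first that the initial law has a bounded density $f_0$ with respect to $\pi$. By reversibility, the successive laws have densities $f_{n+1}=P_nf_n$, and $0\leq f_n\leq\sup f_0$. The variance of $f_n$ under $P_n(x,\cdot)$ is
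\[
P_n(f_n^2)(x)-f_{n+1}(x)^2=\frac12\iint\{f_n(y)-f_n(z)\}^2P_n(x,\rmd y)P_n(x,\rmd z).
\]
Integrating against $\pi(\rmd x)$, and using $\pi P_n=\pi$ and \eqref{eq:minor}, we obtain
\begin{equation}
\label{eq:energy}
\pi(f_n^2)-\pi(f_{n+1}^2)\geq\frac12\iint c(y,z)\{f_n(y)-f_n(z)\}^2\,\pi(\rmd y)\pi(\rmd z),
\end{equation}
where $c(y,z):=h(y)h(z)\int_{B_y\cap B_z}h^2\,\rmd\pi$. If $y$ lies in the support of $\pi$ and $|y-z|<D$, then $B_y\cap B_z$ is a neighborhood of $y$ in $\Xset$, so $c(y,z)>0$. Since spheres are $\pi$-null, $c(y,z)>0$ for a.e.\ $y$ and a.e.\ $z\in B_y$.

Write $y\sim z$ if $f_n(y)-f_n(z)\to0$; this is an equivalence relation. Summed over $n$, the left side of \eqref{eq:energy} is at most $\pi(f_0^2)$. Hence $c(y,z)\sum_n\{f_n(y)-f_n(z)\}^2$ is finite for a.e.\ pair, and a.e.\ $y$ satisfies
\begin{equation}
\label{eq:local}
y\sim z\quad\text{for a.e. }z\in B_y.
\end{equation}
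Choose one such point $y_0$ and let $A$ be its equivalence class, a Borel set. Then $\pi(A)\geq\pi(B_{y_0})>0$. By \eqref{eq:local} and transitivity, $\pi(B_y\setminus A)=0$ for a.e.\ $y\in A$. Condition~\ref{cond}(ii) gives $\pi(A)=1$, so by bounded convergence
\[
\int|f_n-1|\,\rmd\pi\leq\iint|f_n(y)-f_n(z)|\,\pi(\rmd y)\pi(\rmd z)\longrightarrow0.
\]

\emph{Starting from a point.} Let $\mu_k:=\delta_xP_0\cdots P_{k-1}$. By \eqref{eq:kernel} and induction, $\mu_k$ is the sum of a measure with a density with respect to $\pi$ and an atom at $x$ of mass $r_0(x)\cdots r_{k-1}(x)$. By \eqref{eq:minor}, this mass is at most $\{1-h(x)\int_{B_x}h\,\rmd\pi\}^k$, which tends to zero because $\pi(B_x)>0$.

Given $\epsilon\in(0,1)$, choose $k$ so that the atom has mass less than $\epsilon$. Truncating the density at a high level and normalizing gives a law $\nu$ with bounded density and $\|\mu_k-\nu\|\leq\epsilon$. Markov kernels do not increase total variation distance, so for $n>k$
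\[
\|\mu_n-\pi\|\leq\epsilon+\|\nu P_k\cdots P_{n-1}-\pi\|.
\]
The last term tends to zero by the first part, applied to $P_k,P_{k+1},\ldots$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Freezing the components}
\label{app:freeze}

\begin{proof}[Proof of Proposition~\ref{prop}]
Drive the algorithm by independent random inputs, one for each iteration, and let $\mathcal{F}_m$ be generated by the first $m$ of them. Fix $m$. Let $\{Y_n\}$ be a second run from $x$ that uses the same inputs but keeps its list equal to $\theta_m$ from time $m$ on. On the event $\{M_\infty=M_m\}$ the two runs use the same list at all times, so $X_n=Y_n$ for all $n$. Therefore
\[
\|\proba_x(X_n\in\cdot\,)-\pi\|\leq\proba_x(M_\infty>M_m)+\mathbb{E}_x\big\|\proba_x(Y_n\in\cdot\mid\mathcal{F}_m)-\pi\big\|.
\]
Given $\mathcal{F}_m$, the state $Y_m$, the list $\theta_m$ and all later weights of the second run are fixed, so $\{Y_n\}_{n\geq m}$ is a Markov chain of the kind in Lemma~\ref{lem}. The expectation thus tends to zero as $n\to\infty$, by bounded convergence. Now let $m\to\infty$. Since $M_m$ is a nondecreasing sequence of integers, the events $\{M_\infty>M_m\}$ decrease to $\{M_\infty=\infty\}$.
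\end{proof}

\end{appendices}
\end{document}
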